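# Can Any Data Suffice for Offline RL in Continuous Control? The Exact Price of Dilution

Claude

*Autonomous unpublished manuscript*

## Abstract

Most coverage conditions for offline RL ask that a fixed fraction of the dataset be suitable. We show that in continuous control there may be no suitable data. Let a teacher who knows the system collect a fraction $\alpha$ of the trajectories in any way it likes, and let an arbitrary unknown policy collect the rest on the same system.

For $\alpha<1/2$, we construct smooth deterministic systems that have a locally stable expert and become fully controllable along its trajectory after $\ell$ steps. The learner is given a model with error $2^{-\Omega(\ell)}$ at every reachable state-action pair. Unless the dataset occupies $2^{\Omega(\ell)}$ bits, every teacher and every algorithm have worst-case regret at least $(\phi(\alpha)-o(1))(H-\ell)$ over horizon $H$, where

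$$\phi(\alpha)=\Big(1-\frac1{\lfloor 1/\alpha\rfloor}\Big)\frac{(1-2\alpha)_+}{1-\alpha}.$$

The constant is exact. For Lipschitz systems with a finite policy class, a teacher and a learner attain regret $(\phi(\alpha)+o(1))H$. The lower bound applies to every coverage coefficient that tolerates dilution. It also shows that, under local stability, exponential dependence on the controllability burn-in cannot be removed by changing the algorithm or the teacher's data.

## 1 Introduction

Robot datasets are pooled from many operators, and a designer usually controls only part of the pool. Offline RL theory suggests that this is harmless. If a constant fraction of the data is good, additional valid trajectories cost only a constant factor.

Anonymous (2026), henceforth [GP], asks what good data means in continuous control. For unstable systems, [GP] proposes noise-injected expert rollouts. It bounds the regret of pessimistic planning when the system is controllable after $\ell$ steps, and the bound is exponential in $\ell$.

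Two lower bounds accompany this result. The one in [GP] holds for every dataset, but concerns particular planners. The one in Simchowitz et al. (2025) holds for every algorithm, but concerns clean expert data. Neither rules out better data used by a better algorithm. In imitation learning such a combination exists, and it needs no controllability (Zhang et al., 2025). We therefore ask:

> *If we could design a fraction $\alpha$ of the data with full knowledge of the system, and design the algorithm to match, how much regret would remain?*

**Valid data can hide good data.** In our construction, every transition in the dataset is correct. The other operators do what the teacher would have done in a different system. They do so only from initial states at which the difference cannot be seen.

### 1.1 Contributions

- **A lower bound for all teachers and all algorithms at once.** For $\alpha<1/2$, a locally stable expert and a dataset of subexponentially many bits, regret is linear in $H$ despite an exponentially accurate model (Theorem 4.1). If the expert recovers from every state under bounded perturbations, regret can still exceed model error by a factor $2^{\Omega(H)}$ (Theorem 4.2).
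- **The exact constant.** A matching upper bound holds for Lipschitz systems with finite policy classes (Theorem 4.3). The threshold is $\alpha=1/2$, and $\phi(\alpha)=1-2\alpha$ when $1/\alpha\ge2$ is an integer.
- **A limit on definitions of coverage.** On our systems, a coefficient that tolerates dilution either accepts an intractable dataset or rejects every dataset on some instance (Corollary 4.5).

## 2 Preliminaries

An instance $M$ has deterministic dynamics $s_{h+1}=f_M(s_h,a_h)$ on $\mathbb R^{d_x}\times\mathbb R^{d_u}$. Instances in a family share a known initial law $d_1$, a known reward $\mathrm R\in[0,1]$, and a known class $\Pi$ of deterministic Markov policies. We write $J_H(\pi)$ for the expected sum of $H$ rewards, and $\pi^\star$ for the best policy in $\Pi$. Behavior policies and learned policies may be randomized and history-dependent.

### 2.1 Stability and controllability

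Consider two rollouts of $s_{h+1}=f_M(s_h,\pi^\star(s_h)+e_h)$, and the incremental stability inequality

$$\|s_h-s_h'\|\le C\rho^{h-1}\|s_1-s_1'\|+C\sum_{k<h}\rho^{h-1-k}\|e_k-e_k'\|,\qquad (C,\rho)=(2,\tfrac12).\tag{1}$$

**Definition 2.1.** The expert is *locally stable* if (1) holds for initial states within $1/8$ of $\operatorname{supp}d_1$ and perturbations of norm at most $1/8$. It is *stable from every state* if (1) holds for all initial states and perturbations of norm at most $4$.

Our experts also satisfy the Jacobian condition of [GP, Definition 2.2 and Assumption 2.3] from the respective initial states. They do **not** satisfy (1) for unbounded perturbations, which is how [GP, Definition B.1] is worded. That version is strictly stronger, since it makes the expert's feedback stabilize every trajectory of every policy. We make no claim under it.

Let $A^{\rm cl}_{k:h}$ and $B_k$ be the closed-loop transfer matrices and action Jacobians along an expert trajectory. The controllability Gramians are

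$$W^u_{1:h}=\sum_{k<h}A^{\rm cl}_{k+1:h}B_kB_k^\top A^{{\rm cl}\top}_{k+1:h},\qquad W^x_{1:h}=\sum_{k<h}A^{\rm cl}_{k+1:h}A^{{\rm cl}\top}_{k+1:h}.$$

Assumption 4.9 of [GP] requires $W^u_{1:h}\succeq c_\ell W^x_{1:h}$ on a model-dependent subspace, for all $h>\ell$.

### 2.2 The existing guarantee

Suppose that a fraction $\alpha$ of the data is split evenly between clean expert rollouts and rollouts with small action noise $\sigma_u$. Let $\mathcal F(\epsilon)$ be the set of candidate models with root-mean-square error at most $\epsilon$ on the data at each step. By [GP, Lemma F.8], pessimism over $\mathcal F(\epsilon)$ has regret

$$\lesssim\ \alpha^{-1/2}\Big[H\ell^2C_{\rm sys}^{\ell}+H^2\big(1+\sigma_u^{-1}\sqrt{d_u/c_\ell}\big)\Big]\epsilon .\tag{2}$$

Here $C_{\rm sys}=\max\{1,L_f(1+L_\pi)\}$, where $L_f$ and $L_\pi$ are the Lipschitz constants of the dynamics and policies. The proof of that lemma uses stability only along expert trajectories and under perturbations of size $\sigma_u$, so local stability suffices. We use (2) only for comparison.

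## 3 Coverage under Dilution

Write $\alpha\nu+(1-\alpha)\nu'$ for the policy that runs $\nu$ for a whole episode with probability $\alpha$, and runs $\nu'$ otherwise.

**Definition 3.1 (Teaching under dilution).** Fix a family $\mathcal M$.

- A *teacher* is any map $T$ from instances to behavior policies.
- A *learner* consists of an encoder from trajectories to $b$-bit records and a randomized map from $n$ records to a policy $\hat\pi$. Both may depend on $\mathcal M$ and $T$.
- The data are the records of $n$ independent episodes of $\alpha T(M)+(1-\alpha)\nu'$ in $M$, where $\nu'$ is unknown to the learner.

The minimax regret is

$$\mathfrak R(\mathcal M;\alpha,n,b)=\inf_{T,\ \text{learner}}\ \sup_{M\in\mathcal M,\ \nu'}\ \mathbb E\big[J_H(\pi^\star)-J_H(\hat\pi)\big].$$

The teacher may inject noise, demonstrate failures, or send messages in the digits of its actions. The limit of $b$ bits prevents it from writing the entire dynamics into one real number. We will allow $b$ to be exponentially large.

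**Definition 3.2.** A coverage coefficient $\mathscr C(M,\pi_b)\in[1,\infty]$ is *$D$-dilutable* if

$$\mathscr C(M,\tfrac13\nu+\tfrac23\nu')\le D\,\mathscr C(M,\nu)\quad\text{for all }M,\nu,\nu'.$$

Let $\mu_h$ be the time-$h$ data distribution. Any coefficient of the form $1\vee\sup\mathbb E_\xi[g]/\mathbb E_{\mu_h}[g]$ is $3$-dilutable, provided $g\ge0$ and the range of $(h,\xi,g)$ does not depend on $\pi_b$. This includes single-policy and all-policy concentrability, relative condition numbers, and the transfer constant of [GP, Definition C.16].

The Wasserstein condition of [GP, Assumption 3.1] is not of this kind. It constrains the whole dataset: with a Lipschitz reward, a small distance forces the behavior policy itself to be nearly optimal.

### 3.1 Where the constant comes from

The first action selects one of many *lanes*. The expert's lane always works. Every other lane has an unstable mode that actions cannot excite from zero. The mode starts at zero on a fraction $\beta=\alpha/(1-\alpha)$ of the initial states, and at an exponentially small $\epsilon$ on the others.

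When the mode starts at zero, a bad lane behaves exactly like a good one under every action sequence. The remaining operators can therefore impersonate a teacher for that lane with total weight $(1-\alpha)\beta=\alpha$. There are too many lanes for the true teacher to discredit them all.

The dataset then contains $K=\lfloor1/\alpha\rfloor$ equally credible teachers. The learner follows a false one with probability $1-1/K$, and then fails with probability $1-\beta$. The product is $\phi(\alpha)$.

## 4 Main Results

### 4.1 A lower bound for every teacher and every algorithm

Below, $c_0$ is an absolute constant.

**Theorem 4.1.** *Fix $0<\alpha<1/2$, $\Lambda\ge2$ and $3\le\ell<H$, and put $\epsilon=\Lambda^{2-\ell}$. There is a finite family $\mathcal M$ of time-invariant instances, with $d_x=5$ and $d_u=6$, such that:*

1. *The dynamics are $c_0\Lambda$-Lipschitz and $c_0\Lambda$-smooth, and $\mathrm R$ is $c_0$-Lipschitz. The class $\Pi$ consists of at most $2\epsilon^{-1/2}/\alpha$ constant policies.*
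2. *One known model $\bar f$ satisfies $\|\bar f-f_M\|\le\epsilon$ at every state-action pair reachable in $M$, for every $M$. The dynamics class has a sup-norm $\epsilon$-net of size $|\Pi|$.*
3. *The expert has return $H$ and is locally stable. Moreover $W^u_{1:h}\succeq\frac1{64}W^x_{1:h}$ for all $h>\ell$.*

*For all $n,b\ge1$,*

$$\mathfrak R(\mathcal M;\alpha,n,b)\ \ge\ \big(\phi(\alpha)-3n\sqrt b\,\epsilon^{1/4}\big)(H-\ell).$$

*For teachers that depend on $M$ only through $\pi^\star$, the bound with $b=1$ holds even if the learner sees exact trajectories.*

The last clause covers noise injection at any scale. In these fixed dimensions the expert's actions can be exponentially large. They can instead be given norm at most $16$, at the cost of taking $d_x,d_u=O(\log|\Pi|)$.

Failure is irreversible in Theorem 4.1. When the expert can always recover, we obtain constant rather than linear regret. This is still exponentially larger than the model error.

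**Theorem 4.2.** *Fix $0<\alpha<1/2$, $\Lambda\ge2$ and $H\ge3$, and put $\epsilon=\Lambda^{2-H}$. There is a finite time-invariant family with $d_x=3$ and $d_u=1$ that has properties 1 and 2. Its expert has return $H$ and is stable from every state, and*

$$\mathfrak R(\mathcal M;\alpha,n,b)\ge\phi(\alpha)-3n\sqrt b\,\epsilon^{1/4}.$$

*The clause on exact trajectories also holds.*

Both theorems are proved in Appendices B and C.

### 4.2 A matching upper bound

**Theorem 4.3.** *Let $\Pi$ be finite, and let the dynamics, policies and reward of $\mathcal M$ be uniformly Lipschitz. Let $\alpha\in(0,1)$, $K=\lfloor1/\alpha\rfloor$ and $b\ge\log_2((|\Pi|+1)(n+1))$. Then*

$$\frac{\mathfrak R(\mathcal M;\alpha,n,b)}H\le\phi(\alpha)+\frac6{\alpha\sqrt n}+\exp\Big(-2n\big(\alpha-\tfrac1{K+1}\big)^2\Big).$$

This bound needs no stability, controllability or model. It is proved in Appendix D. Combining it with Theorem 4.1 gives the exact value.

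**Corollary 4.4.** *Fix $0<\alpha<1/2$. Take the family of Theorem 4.1 with $\Lambda=2$ and $\ell=\lceil\sqrt H\rceil$, and let $H\le n,b\le\mathrm{poly}(H)$. Then $\mathfrak R/H\to\phi(\alpha)$ as $H\to\infty$.*

For example, the best teacher loses a third of the optimal return when it supplies a third of the data. It loses four fifths when it supplies a tenth. It loses a vanishing fraction when it supplies half.

### 4.3 Consequences for coverage and burn-in

**Corollary 4.5.** *Take the family of Theorem 4.1 with $\alpha=1/3$, $\Lambda=2$ and $H=2\ell$. For every $D$-dilutable coefficient $\mathscr C$ and every $C_0<\infty$, at least one of the following holds.*

- *(a) On some instance, every behavior policy has $\mathscr C>C_0$. This includes the clean expert, one trajectory of which identifies the optimal policy.*
- *(b) Every learner with $n\sqrt b\le2^{H/8}/26$ has expected regret at least $H/12$ for some instance and some behavior policy with $\mathscr C\le DC_0$.*

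*Proof.* If (a) fails, choose $T(M)$ with $\mathscr C(M,T(M))\le C_0$ for each $M$. Every dilution then has coefficient at most $DC_0$. Apply Theorem 4.1, using $\phi(1/3)=1/3$ and $3n\sqrt b\,\epsilon^{1/4}\le3\sqrt2/26<1/6$. ∎

Theorem 2.4 of [GP] shows that concentrability can misjudge difficulty. Corollary 4.5 shows that every dilutable replacement misjudges it on this family, in one direction or the other.

**The burn-in factor is necessary.** In Theorem 4.1 we have $C_{\rm sys}\le c_0\Lambda$. Take $H=2\ell$ and $n\sqrt b\le\epsilon^{-1/8}$. For large $\ell$, the regret is $\Omega(H)$ at model error $\Lambda^{2-\ell}$. Hence no teacher and learner in this range can replace $C_{\rm sys}^\ell$ in (2) by $\mathrm{poly}(H)\Gamma^\ell$ with $\Gamma<\Lambda$. The base of the exponential is optimal up to an absolute factor.

For noise injection with $\sigma_u\le1$, this remains true if the learner is handed the population set $\mathcal F(\epsilon)$ (Remark C.3).

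> **Key Findings**
> - With a locally stable expert, an exponentially accurate model and an ideal minority of the data can still leave linear regret.
> - The worst-case fraction of return lost is exactly $\phi(\alpha)$, which is zero if and only if $\alpha\ge1/2$.

## 5 Discussion

Controllability in [GP] does more than help a particular planner. Without it, other operators can reproduce the teacher's evidence on behalf of a bad policy. A guarantee for pooled data must therefore use structure in the system, knowledge of how the data were collected, or very broad exploration.

The lower bounds have three restrictions. The policy $\nu'$ is unknown and depends irregularly on the initial state. The expert is stable under bounded perturbations only. The dynamics are noiseless, and the teacher can influence the state only through actions. We do not determine the minimax regret when any of these is changed.

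## A Related Work

**Continuous control.** The closest results are [GP, Theorem 2.5 and Corollaries D.8–D.9] and Simchowitz et al. (2025). From them we borrow bump-function constructions and the amplification of a small error along an unexcited direction. Our lower bound quantifies over data and algorithms together, under the stability notions of Definition 2.1. Tsiamis et al. (2022) prove hardness exponential in the controllability index for noisy linear systems, where the learner explores without an informed teacher.

**Offline RL lower bounds.** Foster et al. (2021), Jia et al. (2024) and Liu et al. (2026) hide information in large state spaces to show that particular coverage and realizability assumptions are insufficient. Our random table is a device of the same kind. In those works the adversary chooses all of the data. Zanette (2021) allows the best data distribution for a problem class, whereas our teacher also knows the instance. Rashidinejad et al. (2021) observe a change in bandit rates at concentrability $2$. Here the same threshold separates vanishing from constant per-step regret.

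**Teaching and selection bias.** An adversary that adds valid examples to a teacher's set appears in Goldman and Mathias (1996). Larsen et al. (2026) show that correctly labeled additions cost at most a logarithmic factor in binary classification. Robins and Ritov (1997) showed that irregular, unknown propensities can defeat estimation even when all covariates are observed. Our upper bound combines list decoding, as in Charikar et al. (2017), with bounds in the style of Manski (1990). Lemma C.1(a) is a standard bounded-storage argument in the spirit of Nisan and Zuckerman (1996).

## B The Hard Instances

We use the bump functions of Simchowitz et al. (2025, Lemma A.15), restated in [GP, Lemma B.4]. In each dimension there is a smooth function $\mathrm{bump}$ with values in $[0,1]$, equal to $1$ on $\|x\|\le1$ and to $0$ on $\|x\|\ge2$. Its derivatives of each order are bounded independently of the dimension. Set

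$$K=\lfloor1/\alpha\rfloor\ge2,\qquad\beta=\frac\alpha{1-\alpha},\qquad m=\lceil\epsilon^{-1/2}\rceil,\qquad N=1+(K-1)m.$$

Then $(K-1)\beta\le1$ and $\phi(\alpha)=(1-1/K)(1-\beta)$.

Let $V\subset\mathbb R^d$ be a set of $N$ *lanes* such that distinct points of $V\cup\{0\}$ are at distance at least $8$. For $d=1$, take $V=\{8,16,\dots,8N\}$. Alternatively, take $d=\lceil\log_2(N+1)\rceil$ and choose $V$ inside the ball of radius $16$. This is possible because, by volume, a maximal $8$-separated subset of that ball containing $0$ has at least $2^d$ points.

An instance is a pair $M=(v^\star,\omega)$. Here $v^\star\in V$, and $\omega:[m]\times V\to\{0,1\}$ is a table with $\omega(\cdot,v^\star)=0$. For each *context* $c\in[m]$ put $x_c=1+c/m$, and define

$$\psi_v(a)=\mathrm{bump}\big(\tfrac{a-v}2\big),\qquad\mathrm{sat}(y)=y\,\mathrm{bump}(y),\qquad o_v(x)=\sum_c\omega(c,v)\,\mathrm{bump}(4m(x-x_c)).$$

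Note that $o_v(x_c)=\omega(c,v)$ and $o_v(0)=0$.

**Setting B.1 (Recoverable family, for Theorem 4.2).** Put $\ell=H$. The state is $s=(x,z,y)\in\mathbb R\times\mathbb R^d\times\mathbb R$ and the action is $a\in\mathbb R^d$. The initial state is $(x_c,0,0)$ with $c$ uniform. The dynamics are

$$f_M(s,a)=(0,\ a,\ F_M(s,a)),\qquad F_M=\sum_{v\ne v^\star}\psi_v(a)\big[\Lambda\psi_v(z)\,\mathrm{sat}(y)+\epsilon\,o_v(x)\big].$$

The reward is

$$q(s,a)=\mathrm{bump}(2y)\sum_{v\in V}\mathrm{bump}(a-v)\big[\mathrm{bump}(z-v)+\mathrm{bump}(z)\big].$$

The class $\Pi$ consists of the constant policies $v\in V$.

**Setting B.2 (Latched family, for Theorem 4.1).** Append to the state a latch $w$ and a clock $t$, both initially $1$. Append to the action a block $u\in\mathbb R^{d+4}$. Define

$$\chi(t)=t+1-\sum_{k\in\mathbb Z}(t-k)\,\mathrm{bump}(4(t-k)),$$

so that $\chi(t)=k+1$ whenever $|t-k|\le1/4$. Let $\gamma$ be a translate of a fixed smooth step with values in $[0,1]$, equal to $1$ for $t\le\ell-3/4$ and to $0$ for $t\ge\ell-1/4$. Set

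$$\mathrm R=\mathrm{bump}(4-4w)\,q,\qquad f_M=\big(0,\ a,\ \gamma(t)F_M,\ \mathrm R,\ \chi(t)\big)+\tfrac18(1-\gamma(t))\,u\,\mathrm{bump}(u).$$

The class $\Pi$ consists of the constant policies $(v,0)$.

The last term of $f_M$ has norm at most $1/4$, so $|t_h-h|\le1/4$ on every trajectory. Thus transitions at times $h<\ell$ update $(x,z,y)$ as in Setting B.1. Transitions at times $h\ge\ell$ do not depend on $M$.

The *first lane* of a trajectory is the unique $v$ with $\|a_1-v\|<4$, if there is one. The first action is *sound* if the first lane $v$ exists and $\omega(c,v)=0$.

**Lemma B.3.** *The following hold in both settings.*

- *(a) Given the context and the actions, the trajectory depends on $M$ only through $\omega(c,v)$, where $v$ is the first lane. If there is no first lane, it does not depend on $M$.*
- *(b) For $h\le\ell$, we have $\psi_{v^\star}(z_h)\,\mathrm{sat}(y_h)=0$.*
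- *(c) If the first action is not sound, the return is at most $H-1$ in Setting B.1 and at most $\ell-1$ in Setting B.2.*

*Proof.* If there is no first lane, or if $\omega(c,v)=0$, then $y_2=0$. Since $x_h=0$ for $2\le h\le\ell$, the coordinate $y$ stays zero through time $\ell$.

Otherwise $\omega(c,v)=1$, so $v\ne v^\star$ and $y_2=\epsilon\psi_v(a_1)$. We show by induction that $y_h\ne0$ implies $\|z_h-v\|<4$. This holds at $h=2$. If it holds at $h<\ell$, the terms of $F_M$ for other lanes vanish, and

$$y_{h+1}=\Lambda\,\psi_v(a_h)\,\psi_v(z_h)\,\mathrm{sat}(y_h).\tag{3}$$

Since $z_{h+1}=a_h$, the claim holds at $h+1$. The claim gives (b). Equation (3) does not involve $M$, which gives (a).

For (c), write $q_h=q(s_h,a_h)$. We show that $q_h=0$ for some $h\le\ell$. Suppose that $q_1,\dots,q_{\ell-1}>0$. Then $\|a_1-v\|<2$ for some lane $v$, and $\omega(c,v)=1$ because the first action is not sound. Whenever $\|z_h-v\|<2$, the condition $q_h>0$ forces $\|a_h-v\|<2$. By induction, $\psi_v(a_h)=1$ for all $h<\ell$.

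Equation (3) now gives $y_h=\Lambda^{h-2}\epsilon$ for $2\le h\le\ell$. Hence $y_\ell=1$ and $q_\ell=0$. This proves (c) in Setting B.1.

In Setting B.2, a zero reward at time $h$ gives $|w_{h+1}|\le1/4$, and hence a zero reward at time $h+1$. So all rewards from time $\ell$ onward vanish. ∎

**Lemma B.4.** *The two families have the regularity, accuracy, stability and controllability properties stated in Theorems 4.1 and 4.2.*

*Proof.* **Regularity.** In each sum above, at most one summand is nonzero at any point. The first two derivatives of $\epsilon o_v$ are $O(\epsilon m^2)=O(1)$. The bumps, $\mathrm{sat}$ and $\gamma$ are bounded, with bounded first and second derivatives. The first two derivatives of $\chi$ are bounded. Finally, $N\le Km\le2\epsilon^{-1/2}/\alpha$. This gives property 1.

**Accuracy.** Define $\bar f$ by replacing $F_M$ with $\Lambda\,\mathrm{sat}(y)\sum_{v\in V}\psi_v(a)\psi_v(z)$. By Lemma B.3(b), the added term $v=v^\star$ contributes nothing at reachable states. The omitted offset has size at most $\epsilon$. The instances $(v^\star,0)$ form the required net. This gives property 2.

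**Stability in Setting B.1.** For every $s$ and every $\|e\|\le4$,

$$f_M(s,v^\star+e)=(0,v^\star+e,0).$$

Thus (1) holds, the one-step closed-loop Jacobian is zero, and $\|B_h\|=1$. The policy $v^\star$ earns reward $1$ at every step, so it is an expert.

**Stability in Setting B.2.** Let $s$ be within $1/4$ of a time-$h$ state of the policy $(v^\star,0)$, and let $\|(e,u)\|\le1/8$. Then the reward is $1$ and

$$f_M(s,(v^\star+e,u))=(0,v^\star+e,0,1,h+1)+\mathbf 1\{h\ge\ell\}\,u/8 .$$

The new state is within $9/64<1/4$ of the unperturbed one, so the formula iterates and gives (1). Again the one-step closed-loop Jacobian is zero, and $\|B_h\|\le9/8$. For $h>\ell$ it follows that $W^x_{1:h}=I$ and $W^u_{1:h}=B_{h-1}B_{h-1}^\top\succeq I/64$. ∎

## C Extended Proofs for Section 4.1

**Lemma C.1.** *Let $\kappa(1),\dots,\kappa(m)$ be i.i.d. on a finite set, and let $Y$ be jointly distributed with them. Let $c_1,\dots,c_r$, with $r\le m$, be i.i.d. uniform on $[m]$ and independent of $(\kappa,Y)$. Replace the entries $\kappa(c_t)$ in*

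$$(Y,\ c_{1:r},\ \kappa(c_1),\dots,\kappa(c_r))$$

*by fresh independent copies. The law changes in total variation by at most $r^2/(2m)+\Delta$, where:*

- *(a) $\Delta=\sqrt{rB/(2m)}$ if $Y$ takes at most $2^B$ values;*
- *(b) $\Delta=rn/m$ if $Y$ is a function of an independent seed and of at most $n$ entries of $\kappa$, at positions determined by that seed.*

*Proof.* The $c_t$ are distinct except with probability at most $r^2/(2m)$. Given that they are distinct, they form a uniform $r$-subset $S$.

For (a), the KL divergence between the two laws given $c_{1:r}$ is $I(Y;\kappa_S)$. Write $\mathsf H$ for entropy. Han's inequality (Han, 1978) states that $\mathbb E_S\,\mathsf H(X_S)\ge\frac rm\mathsf H(X)$ for any discrete random vector $X$ of length $m$. Apply it conditionally on $Y$. Since $\mathsf H(\kappa_S)=\frac rm\mathsf H(\kappa)$, we get

$$\mathbb E_S\,I(Y;\kappa_S)\le\tfrac rm\,I(Y;\kappa)\le rB/m .$$

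Pinsker's and Jensen's inequalities give (a).

For (b), the set $S$ meets the positions read by $Y$ with probability at most $rn/m$. Otherwise its entries are already fresh. ∎

**Proposition C.2.** *In either setting, for every teacher and learner, there are $M$ and $\nu'$ for which the learned policy's first action is unsound with probability at least $\phi(\alpha)-3n\sqrt{b/m}$. If $T(M)$ depends only on $v^\star$, this holds with $b=1$ for learners that see exact trajectories.*

*Proof.* Put $\theta=n\sqrt{b/m}$. We may assume $\theta\le1/3$, since otherwise the claim is trivial.

**Coupled instances.** Draw distinct lanes $v_1,\dots,v_K$ uniformly. Partition the other $(K-1)(m-1)$ lanes uniformly into $m-1$ groups of size $K-1$, and call this partition $\mathcal G_0$. Set

$$g_i=\{v_k:k\ne i\},\qquad\mathcal G_i=\mathcal G_0\cup\{g_i\}.$$

Thus $\mathcal G_i$ partitions $V\setminus\{v_i\}$ into $m$ groups.

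For each group $g\in\mathcal G_0\cup\{g_1,\dots,g_K\}$ and each context $c$, draw an independent *label* $\kappa_g(c)\in g\cup\{\bot\}$. Each lane of $g$ has probability $\beta$, and $\bot$ has the remaining probability. Define $M_i=(v_i,\omega_i)$ by

$$\omega_i(c,v)=\mathbf 1\{\kappa_g(c)\ne v\}\qquad\text{for }v\in g\in\mathcal G_i .$$

The instance $M_i$ is a function of $Z_i=(v_i,\mathcal G_i,(\kappa_g)_{g\in\mathcal G_i})$. The triple $(v_i,\mathcal G_i,g_i)$ is uniform over a lane, a partition of the remaining lanes, and one marked group. Labels are drawn in the same way for all groups. Therefore

$$\text{given }Z_i,\text{ the group }g_i\text{ is uniform among the }m\text{ groups of }\mathcal G_i.\tag{4}$$

**The adversary.** In *world $i$*, the true instance is $M_i$. At context $c$, the policy $\nu'$ reads $\kappa_{g_i}(c)$. If the label is $v_k$, it runs $T(M_k)$. If the label is $\bot$, it idles by always playing $0$.

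Let $\mathbb P_i$ be the law of world $i$, including the random construction above. Let $c_0$ be the independent test context, and let $\hat v$ be the learned policy's first lane. Put $\hat v=\bot$ if there is none.

**Step 1: the false teachers rarely expose themselves.** Modify world $i$ so that each episode assigned to $T(M_k)$, for $k\ne i$, runs in $M_k$ instead of $M_i$. Keep its context and internal randomness the same.

In such an episode, $\omega_i(c,v_k)=0=\omega_k(c,v_k)$. The two tables also agree on all lanes outside $\{v_1,\dots,v_K\}$. By Lemma B.3(a), the trajectory is unchanged unless its first lane lies in $g_k$.

The first lane that $T(M_k)$ would choose is a function of $Z_k$, the context and the internal randomness. By (4), it lies in $g_k$ with probability at most $1/m$.

Now condition on these variables and on $v_{1:K}$. Since $g_i\notin\mathcal G_k$, the label $\kappa_{g_i}(c)$ still has its original law. So the episode is assigned to $T(M_k)$ with conditional probability $(1-\alpha)\beta=\alpha$.

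Summing over $k$ and over episodes, the modification changes the data with probability at most

$$n(K-1)\alpha/m\le\theta^2.$$

**Step 2: the true teacher cannot identify itself.** Work in the modified world. Condition on $v_{1:K}$, on $\mathcal G_0$, on all labels except $\kappa_{g_i}$, and on which episodes belong to the true teacher. This fixes every $M_k$ with $k\ne i$.

Let $Y$ consist of the true teacher's records, which occupy at most $nb$ bits. The other $r\le n$ episodes have uniform contexts $c_t$ that are independent of $(\kappa_{g_i},Y)$. Their records are generated from the pairs $(c_t,\kappa_{g_i}(c_t))$ and independent randomness. Here we use Lemma B.3(a) for the idle episodes. By Lemma C.1(a), replacing these labels by fresh ones costs at most $\theta^2/2+\theta/\sqrt2$ in total variation.

After the replacement, the episodes are i.i.d. given the coupled instances. For each $k\in[K]$, an episode is a rollout of $T(M_k)$ in $M_k$ with probability $\alpha$. With probability $1-K\alpha$ it idles.

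The resulting law of $v_{1:K}$ and the records does not depend on $i$. Under this law, the $K$ events $\{\hat v=v_i\}$ are disjoint. Hence

$$\frac1K\sum_i\mathbb P_i(\hat v=v_i)\le\frac1K+\frac32\theta^2+\frac\theta{\sqrt2}.\tag{5}$$

**Step 3: a wrong lane is sound with probability about $\beta$.** Return to the original world $i$, and condition on $v_{1:K}$ and $\mathcal G_0$. The rows $(\kappa_g(c))_{g\in\mathcal G_i}$ are i.i.d. over $c$.

Apply Lemma C.1(a) with $r=1$, position $c_0$, and $Y$ equal to all $n$ records. The row at $c_0$ can be replaced by a fresh one at cost at most $\theta^2/2+\theta/\sqrt2$. The lane $\hat v$ depends only on $Y$, $c_0$ and independent randomness. In a fresh row, each lane other than $v_i$ is sound with probability $\beta$. Therefore

$$\mathbb P_i(\text{unsound})\ge(1-\beta)\,\mathbb P_i(\hat v\ne v_i)-\frac{\theta^2}2-\frac\theta{\sqrt2}.$$

Average over $i$ and use (5):

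$$\frac1K\sum_i\mathbb P_i(\text{unsound})\ge(1-\beta)\Big(1-\frac1K\Big)-2\theta^2-\sqrt2\,\theta\ \ge\ \phi(\alpha)-3\theta .$$

Some index $i$ and some realization of the construction attain at least this average. They give the required $M$ and $\nu'$.

**Exact trajectories.** Suppose that $T(M)$ depends only on $v^\star$, and take $b=1$ in the definition of $\theta$. By Lemma B.3(a), the variable $Y$ in Steps 2 and 3 reads labels only at its own training contexts. So Lemma C.1(b) applies. It replaces each term $\theta/\sqrt2$ by at most $\theta^2$, which is smaller because $\theta\le1/3$. ∎

*Proof of Theorems 4.1 and 4.2.* Lemma B.4 gives the structural properties. By Lemma B.3(c), an unsound first action costs at least $H-\ell$ in Setting B.2 and at least $1$ in Setting B.1. No trajectory earns more than the expert's return $H$. Apply Proposition C.2, using $m^{-1/2}\le\epsilon^{1/4}$. ∎

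**Remark C.3.** Suppose that the teacher plays the expert with action noise of norm at most $1$. Then every episode in the construction has $y_h=0$ for $h\le\ell$. At such states, any two models in $\mathcal F=\{f_M:M\in\mathcal M\}$ differ by at most $\epsilon$, and at later times they coincide. Thus $\mathcal F(\epsilon)=\mathcal F$ in every world, and revealing this set tells the learner nothing.

## D Extended Proofs for Section 4.2

In this section $\beta=\min\{1,\alpha/(1-\alpha)\}$, so that $\phi(\alpha)=(1-1/K)(1-\beta)$ for all $\alpha\in(0,1)$.

**Lemma D.1.** *Let $1\le|\mathcal L|\le K$ and $U\in[0,1]^{\mathcal L}$. There is a distribution $p$ on $\mathcal L$ such that*

$$\sum_{k\ne i}p_k(U_i-\beta U_k)\le\phi(\alpha)\quad\text{for every }i\in\mathcal L.$$

*Proof.* Against any distribution $\lambda$ over $i$, the choice $p=\lambda$ has expected payoff

$$\sum_{i\ne k}\lambda_i\lambda_k(U_i-\beta U_k)=(1-\beta)\sum_i\lambda_i(1-\lambda_i)U_i\le(1-\beta)\Big(1-\frac1K\Big).$$

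The minimax theorem gives a single $p$ that works for every $i$. ∎

*Proof of Theorem 4.3.* **The teacher.** Enumerate $\Pi=\{\pi_1,\dots,\pi_{|\Pi|}\}$, and let $\pi^\star=\pi_{i^\star}$. Let $\tilde\pi_i$ follow $\pi_i$, except that it rounds the first coordinate of its first action up to the set $\eta(\mathbb Z+i/|\Pi|)$. These sets are disjoint, so no trajectory is consistent with two of the policies $\tilde\pi_i$.

By Lipschitz continuity, we can choose $\eta>0$ so that the rounding changes the return by at most $H/n$, from every initial state and in every instance. The teacher runs $\tilde\pi_{i^\star}$.

**The records.** The encoder stores two quantities. The first is the index $I$ of the policy $\tilde\pi_I$ that is consistent with the trajectory, with $I=0$ if there is none. The second is the return divided by $H$, rounded down to a multiple of $1/n$, which we call $G$. The pair $(I,G)$ fits in $b$ bits.

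Let $V_i$ be the mean of $G$ under $\tilde\pi_i$, so that $|V_i-J_H(\pi_i)/H|\le2/n$. Under the data law, define

$$u_i=\mathbb E[G\,\mathbf 1\{I=i\}],\qquad U_i=\min\{1,u_i/\alpha\}.$$

The teacher's episodes give $u_{i^\star}\ge\alpha V_{i^\star}$.

For $k\ne i^\star$, only $\nu'$ can produce $I=k$. On that event, determinism makes $G$ equal to the rounded return of $\tilde\pi_k$ from the same initial state. Episodes of $\nu'$ start from $d_1$, so $u_k\le(1-\alpha)V_k$. Consequently,

$$V_{i^\star}\le U_{i^\star},\qquad V_k\ge\beta U_k\quad(k\ne i^\star).\tag{6}$$

**The learner.** Let $\mathcal L$ be the set of nonzero indices whose empirical frequency exceeds $1/(K+1)$. Then $|\mathcal L|\le K$. Since $\mathbb P(I=i^\star)\ge\alpha>1/(K+1)$, Hoeffding's inequality gives

$$\mathbb P(i^\star\notin\mathcal L)\le\exp\Big(-2n\big(\alpha-\tfrac1{K+1}\big)^2\Big).$$

Let $\hat u$ and $\hat U$ be the empirical versions of $u$ and $U$. The learner applies Lemma D.1 to $\hat U$ on $\mathcal L$, draws $k\sim p$, and outputs $\pi_k$. If $\mathcal L$ is empty, it outputs any policy.

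The events $\{I=i\}$ are disjoint, so $\sum_i\operatorname{Var}(\hat u_i)\le1/n$. Hence $\delta=\max_i|\hat U_i-U_i|$ has mean at most $1/(\alpha\sqrt n)$.

When $i^\star\in\mathcal L$, inequality (6) and Lemma D.1 give

$$\sum_{k\ne i^\star}p_k(V_{i^\star}-V_k)\le\sum_{k\ne i^\star}p_k(\hat U_{i^\star}-\beta\hat U_k)+2\delta\le\phi(\alpha)+2\delta .$$

Take expectations, and add the rounding error $4/n$ and the probability that $i^\star\notin\mathcal L$. Since $2/(\alpha\sqrt n)+4/n\le6/(\alpha\sqrt n)$, the theorem follows. ∎
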